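\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{The exact price of atoms in density and functional estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from a mixture of a continuous and a discrete distribution, one can estimate the continuous density from the observations that occur only once. Saha and Ramdas showed that this retains the classical rate, provided that every atom has mass at least a suitable multiple of $(\log n)/n$. In this paper, we remove that assumption and determine what light atoms cost. We keep the repeated values and give them signed weights, chosen to cancel the atoms that were seen only once. The resulting estimator satisfies a risk bound for every countable discrete component, and the bound implies the earlier rate. For an $s$-smooth density in $d$ dimensions and $k$ atoms of arbitrary masses, the minimax $L_1$ risk is of order $\min\{1,n^{-s/(2s+d)}+k/(n\log n)\}$, and our estimator attains it without knowing $k$. In particular, the atoms may outnumber the observations. When the atoms dominate the risk, we find its exact leading constant if the mixing proportion is known. If the proportion is unknown, we find the constant within a factor $4/\pi$, and exactly when $k=n^{1+o(1)}$. For smooth functionals and $s>d/2$, the limit law of the oracle that knows the labels is attainable if and only if $k=o(\sqrt n\log n)$.
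\end{abstract}

\section{Introduction}

Nonparametric estimators of a density, and of functionals such as entropy, are usually designed for distributions without point masses. Atoms create ties, and a kernel density estimator (KDE) turns these into spurious peaks. To describe the problem, let $\X=[0,1]^d$ and suppose that
\begin{equation}\label{eq:model}
X_1,\dots,X_n\stackrel{i.i.d.}{\sim}P=\alpha F+\sum_j q_j\delta_{a_j},\qquad \sum_jq_j=1-\alpha,
\end{equation}
where $F$ has Lebesgue density $f$ on $\X$. The distinct locations $a_j\in\X$ and the masses $q_j$ are unknown. For $f$ of smoothness $s$, the optimal $L_1$ rate without atoms is
\[
\rho_n=n^{-s/(2s+d)}.
\]

\citet{SR} proposed to compute the KDE from the \emph{singletons}, the values observed exactly once. Their Theorem 2.2 states that this is consistent for each fixed $P$, and that it has rate $\rho_n$ if there are finitely many atoms and
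\begin{equation}\label{eq:SR}
\min_jq_j\ge 1-(c\rho_n^2)^{1/(n-1)}=\frac{2\log(1/\rho_n)+\mathcal O(1)}{n}.
\end{equation}
Under \eqref{eq:SR}, almost all atoms reveal themselves through ties. Without it, the method can fail. Take $\alpha=1/2$, $f\equiv1$, and $n/2$ atoms of mass $1/n$ in a small cube. Then the proportion of singletons that are atoms tends to $1/(1+e)$, and the error does not tend to zero.

We show that $f$ can be recovered even in this example. A singleton cannot be classified as discrete or continuous, but the nearby values seen twice, three times, and so on carry information about how many singletons are atoms. Let $N(x)$ be the number of times that $x$ occurs in the sample. We use
\begin{equation}\label{eq:est}
\hat\mu=\frac1n\sum_{x:\,N(x)\ge1}w(N(x))\,\delta_x,\qquad
\hat u(x)=\int K_h(x,y)\,\hat\mu(dy),\qquad
\hat f=\frac{\hat u_+}{\int\hat u_+},
\end{equation}
with $\hat f\equiv1$ if the denominator vanishes. Here $K_h$ is a kernel with bandwidth $h$. The usual KDE corresponds to $w(\ell)=\ell$, and the singleton KDE to $w(\ell)=\mathbf 1\{\ell=1\}$. Our weights also have $w(1)=1$, so nothing changes when there are no ties. However, they take both signs: for instance, $w(2)$ is negative and of order $\log n$.

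\subsection{Related works}

\subsubsection{Discrete-continuous mixtures}
The closest work is \citet{SR}, from which we take the model and the idea of separating its components by multiplicities. That paper also adapts the functional estimators of \citet{Kan}, and obtains rates for them under a stronger form of \eqref{eq:SR}. More recently, \citet{PR} estimated both components of a univariate mixture by Fourier methods, assuming a minimum distance between atoms. Neither paper gives a lower bound that depends on the discrete component. We assume neither a minimum mass nor a minimum distance.

\subsubsection{Estimation under contamination}
For an arbitrary contaminating distribution, the minimax risk does not vanish unless the contaminated proportion does \citep{LG,USP}. In \eqref{eq:model} that proportion is fixed, and we find that the number of light atoms governs the risk instead.

\subsubsection{Large alphabets and polynomial approximation}
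Signed combinations of multiplicity counts go back to \citet{GT}. The gain from $n$ to $n\log n$ is known for the entropy and support size of discrete distributions \citep{VV,JVHW,WY}. Our strategy follows that of \citet{WY}: Chebyshev polynomials for the upper bound, and nearly indistinguishable Poisson mixtures for the lower bound. \citet{PW} develop the duality between such bounds and evaluate them by complex analysis. \citet{VKVK} bound the degree-$m$ Bernstein coefficients of the Chebyshev polynomial of degree $M$ by $(m+1)e^{M^2/m}$. We need a version with half that exponent and without the factor $m+1$, which we prove in Lemma~\ref{lem:w}. In our problem the target is a function on $\X$, and its smoothness turns out to enter the logarithmic gain.

\subsection{Our contributions and paper outline}
\begin{itemize}
\item We bound the risk of \eqref{eq:est} for every countable discrete component. The bound implies the rate of \citet{SR} under \eqref{eq:SR}.
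\item We determine the minimax rate for every number $k$ of atoms. Uniform consistency is possible exactly when $k=o(n\log n)$.
\item We obtain exact asymptotic minimax constants when the atoms dominate the risk.
\item For density functionals, we find the minimax rate when $s\ge d/2$, and the exact threshold on $k$ for oracle asymptotic normality when $s>d/2$.
\end{itemize}
Section~\ref{sec:kde} treats densities. Section~\ref{sec:meth} constructs the estimator of functionals, Section~\ref{sec:theory} gives its properties, and Section~\ref{sec:conc} lists open questions. All proofs are in the Appendix.

\section{Optimal density estimation in the presence of atoms}\label{sec:kde}

Fix $s>0$, $L>1$ and $\alpha_0\in(0,1)$. Norms are taken over $\X$. Constants $c,C$, and the meaning of ``large $n$'', depend only on fixed parameters such as $s,d,L,\alpha_0$ and the kernel. They never depend on the atoms or on their number.

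\begin{definition}\label{def}
Let $r$ be the largest integer smaller than $s$. Let $\|f\|_{C^s}$ be the maximum of the supremum norms of the partial derivatives of $f$ of orders $0,\dots,r$ and the $(s-r)$-H\"older constants of those of order $r$. The class $\Sigma(s,L)$ consists of the densities on $\X$ with $\|f\|_{C^s}\le L$. Kernels $K_h$, $1/h\in\mathbb N$, are \emph{admissible} if, for all $y\in\X$ and $f\in\Sigma(s,L)$,
\[
\|K_h(\cdot,y)\|_1\le\kappa,\qquad \|K_h(\cdot,y)\|_2^2\le Ch^{-d},\qquad \|K_hf-f\|_2\le Ch^s,
\]
where $\kappa$ is a constant and $K_hf=\int K_h(\cdot,y)f(y)\,dy$.
\end{definition}

Lemma~\ref{lem:kernel} constructs admissible kernels. The upper bounds use the last inequality only at the true $f$, so Theorem~\ref{thm:upper} also applies to the usual higher-order convolution kernels when there is no boundary bias.

We now define the weights. Given $t\ge1$ and $\eta\in(0,3/4]$, put $M=\lceil\sqrt{nt}\rceil$ and $m=\lfloor(1-\eta)n\rfloor$. We always have $t=\mathcal O(\log n)$, so $M\le m$ for large $n$. With $\mathsf T_M$ the Chebyshev polynomial and $x_0=\cos(\pi/(2M))$, set
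\[
G_0(q)=\frac{1-\mathsf T_M(1-2q)}{2M^2}=\frac{\sin^2(M\arcsin\sqrt q)}{M^2},\qquad
G_1(q)=-\frac{\tan\frac{\pi}{4M}}{M}\,\mathsf T_M\big(x_0-(1+x_0)q\big).
\]
The shift in $G_1$ is classical in Schur-type inequalities; see \citet{RS}. Both polynomials satisfy $G(0)=0$ and $G'(0)=1$, and on $[0,1]$,
\begin{equation}\label{eq:G}
0\le G_0(q)\le\min\{q,M^{-2}\},\qquad |G_1(q)|\le M^{-1}\tan\tfrac{\pi}{4M}\le M^{-2}.
\end{equation}
For either choice, write $G(q)=\sum_{i=1}^Mg_iq^i$ and define
\[
w(\ell)=n\binom n\ell^{-1}\sum_{i=1}^{\ell\wedge M}g_i\binom{m-i}{\ell-i}.
\]
Then $w(0)=0$, $w(1)=1$, and the binomial theorem gives
\begin{equation}\label{eq:mean}
\E\,w(N)=nG(q)(1-q)^{n-m}\qquad\text{for }N\sim\mathrm{Binomial}(n,q).
\end{equation}
Our \emph{default tuning} is
\begin{equation}\label{eq:tune}
G=G_0,\qquad \eta=\tfrac34,\qquad t=1\vee\tfrac18\log(1/\rho_n),\qquad 1/h=\lceil n^{1/(2s+d)}\rceil .
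\end{equation}
It uses no information about $\alpha$ or the atoms. Their effect is measured by
\[
D_n(P)=\sum_j\min\Big\{q_j,\frac1{n\log n}\Big\}\,e^{-2nq_j/3}.
\]

\begin{theorem}\label{thm:upper}
Let $\hat f$ be the estimator \eqref{eq:est} with an admissible kernel and the tuning \eqref{eq:tune}. For large $n$, and every $P$ as in \eqref{eq:model} with $f\in\Sigma(s,L)$ and $\alpha\ge\alpha_0$,
\[
\E\|\hat f-f\|_1\le C\{\rho_n+D_n(P)\}.
\]
\end{theorem}

Under \eqref{eq:SR} we have $D_n\le\exp(-\frac23n\min_jq_j)=\mathcal O(\rho_n^{4/3})$, so the rate of \citet{SR} follows. The theorem also gives rates for infinite supports. If $q_j=\mathcal O(j^{-\gamma})$ with $\gamma>1$, then $D_n=\mathcal O((n\log n)^{-1+1/\gamma})$, and the rate is $\rho_n$ whenever $\gamma\ge(2s+d)/(s+d)$. In the example of the Introduction, the risk is $\mathcal O(1/\log n)$.

To see that the bound is sharp, let $\mathcal P(k)$ contain the laws \eqref{eq:model} with $f\in\Sigma(s,L)$, $\alpha\ge\alpha_0$ and at most $k$ atoms. Define
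\[
R_n(k)=\inf_{\tilde f}\sup_{P\in\mathcal P(k)}\E\|\tilde f-f\|_1,
\]
where the infimum is over all $L_1$-valued estimators. Define $R_n^0(k)$ in the same way, but with the mixing proportion known to be $\alpha=\alpha_0$.

\begin{theorem}\label{thm:rate}
For large $n$, uniformly over all $k\ge1$,
\[
R_n(k)\asymp R_n^0(k)\asymp\min\Big\{1,\ n^{-\frac s{2s+d}}+\frac k{n\log n}\Big\}.
\]
The estimator of Theorem~\ref{thm:upper} attains this rate for all $k$ simultaneously.
\end{theorem}

Thus atoms of arbitrary masses leave the classical rate intact if and only if $k=\mathcal O(n^{(s+d)/(2s+d)}\log n)$. Beyond that point, we can also identify constants.

\begin{theorem}\label{thm:const}
Let $k=k_n$ be such that $\varepsilon_n=k/(n\log n)$ satisfies $\varepsilon_n\to0$ and $\varepsilon_n/\rho_n\to\infty$. Put $\Lambda_n=\log k-\frac ds\log\frac nk$. Then
\begin{equation}\label{eq:known}
R_n^0(k)=(1+o(1))\,\frac\pi4\cdot\frac{k}{\alpha_0n\Lambda_n},
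\end{equation}
and
\begin{equation}\label{eq:unknown}
(1-o(1))\max\Big\{\frac{\pi}{4\Lambda_n},\frac1{\log k}\Big\}\frac k{\alpha_0n}\le R_n(k)\le(1+o(1))\frac k{\alpha_0n\Lambda_n}.
\end{equation}
In particular, if also $\log k/\log n\to1$, then $R_n(k)=(1+o(1))\,k/(\alpha_0n\log n)$.
\end{theorem}

The quantity $\Lambda_n$ has a spatial meaning. To reach accuracy $\varepsilon_n$, one must resolve about $\varepsilon_n^{-d/s}$ cells, and $\Lambda_n$ is asymptotic to the logarithm of the number of atoms per cell. In the last case of the theorem, not knowing the mixing proportion costs exactly the factor $4/\pi$. The estimators that attain these constants are tuned using $k$.

\section{Estimation of density functionals}\label{sec:meth}

\subsection{Preliminaries}
Fix $0<B_0<1<B$, and let $\mathcal D$ be the set of densities on $\X$ with values in $[B_0,B]$. We consider functionals $T$ that have a first-order expansion with influence function $\psi$, as in \citet{Kan} and \citet{SR}.

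\begin{assumption}\label{ass}
For all $f,g\in\mathcal D$, we have $\sup_x|\psi(x;g)|\le C$, $\int\psi(x;g)g(x)\,dx=0$,
\[
\Big|T(f)-T(g)-\int\psi(x;g)f(x)\,dx\Big|\le C\|f-g\|_2^2,\qquad
\|\psi(\cdot;f)-\psi(\cdot;g)\|_2\le C\|f-g\|_2 .
\]
\end{assumption}

By Taylor's theorem, this holds for $T(f)=\phi(\int\omega(f))$ when $\phi$ and $\omega$ are twice continuously differentiable on the relevant compact intervals. Shannon and R\'enyi entropies are examples.

\subsection{Our extension}
We use the data-splitting estimator of \citet{Kan}, with $\hat\mu$ in place of the empirical measure. Take $n$ even, discarding one observation if necessary. From half $i\in\{1,2\}$ of the sample, compute $\hat\mu_i$ and $\hat u_i$ with the default tuning for sample size $n/2$. Multiplicities are counted within each half, so the two halves remain independent. Let $\hat\alpha_i=\hat\mu_i(\X)\vee\alpha_0$, and let $\tilde f_i$ be the $L_2$ projection of $\hat u_i/\hat\alpha_i$ onto the closed convex set $\mathcal D$. This projection adds a constant and then clips to $[B_0,B]$. Define
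\[
\hat T_i=T(\tilde f_i)+\frac1{\hat\alpha_{3-i}}\int\psi(x;\tilde f_i)\,\hat\mu_{3-i}(dx),\qquad
\hat T=\frac{\hat T_1+\hat T_2}2 .
\]

\section{Asymptotic properties of the functional estimator}\label{sec:theory}

Throughout this section, Assumption~\ref{ass} holds, and all laws, including those in $\mathcal P(k)$, have $f\in\Sigma(s,L)\cap\mathcal D$ and $\alpha\ge\alpha_0$.

\begin{theorem}\label{thm:fun}
For large $n$ and every countable discrete component,
\[
\E|\hat T-T(f)|\le C\{n^{-1/2}+\rho_n^2+D_{n/2}(P)\}.
\]
Further, let $s>d/2$, and let the laws $P_n$ have $\alpha_n\to\alpha$ and $f_n\to f$ in $L_2$. If $\sqrt nD_{n/2}(P_n)\to0$, then
\begin{equation}\label{eq:clt}
\sqrt n\,\big(\hat T-T(f_n)\big)\xrightarrow{d}N\big(0,\ \alpha^{-1}\Var_f\psi(X;f)\big).
\end{equation}
\end{theorem}

This is the limit obtained by an oracle that knows which observations came from $F$. Theorem 4.2 of \citet{SR} assumes \eqref{eq:SR} with $\rho_n^6$ in place of $\rho_n^2$ for its rate, and a fixed finite support for its limit law. Their mass condition gives $D_{n/2}=\mathcal O(\rho_n^2)$, so here it already suffices for both conclusions. The next result shows that our dependence on the number of atoms is optimal.

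\begin{theorem}\label{thm:funlow}
Suppose that $\Var_{f_0}\psi(X;f_0)>0$ for some density $f_0$ with $\|f_0\|_{C^s}<L$ and $B_0<f_0<B$ on $\X$. If $s\ge d/2$, then for large $n$, uniformly over $k\ge1$,
\[
\inf_{\tilde T}\sup_{P\in\mathcal P(k)}\E|\tilde T-T(f)|\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac k{n\log n}\Big\}.
\]
If $s>d/2$, some estimator satisfies \eqref{eq:clt} along every sequence $P_n\in\mathcal P(k_n)$ with convergent $\alpha_n$ and $f_n$ if and only if $k_n=o(\sqrt n\log n)$.
\end{theorem}

Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Comparison with \citet{SR}. The rows on functionals assume $s>d/2$, and rates are capped at a constant.}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & \citet{SR} & This paper\\
\midrule
Density, under \eqref{eq:SR} & $\mathcal O(\rho_n)$ & $\mathcal O(\rho_n)$\\
Density, countable support & consistency for fixed $P$ & $\mathcal O(\rho_n+D_n)$\\
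Density, $k$ arbitrary atoms & no rate & $\Theta(\rho_n+k/(n\log n))$\\
Functional, $k$ arbitrary atoms & no rate & $\Theta(n^{-1/2}+k/(n\log n))$\\
Oracle normal limit & fixed finite support & iff $k=o(\sqrt n\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conc}

Repeated observations can be used to correct for the atoms that did not repeat. After this correction, each atom costs at most a multiple of $1/(n\log n)$, and no estimator does better in the worst case.

Some questions remain. For an unknown mixing proportion and $k\le n^{1-c}$, the two sides of \eqref{eq:unknown} differ by a factor of at most $4/\pi$, and we have not determined the constant. We have not treated adaptation to $s$ or functionals of two distributions. Finally, our results are asymptotic, and the tuning of $t$ and $\eta$ at moderate sample sizes deserves an empirical study.

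\appendix
\section{Mathematical details}

Constants in this appendix may also depend on $\eta$, which is held fixed as $n\to\infty$. Almost surely, the draws from $F$ are distinct and avoid the atoms. Since $w(0)=0$ and $w(1)=1$, equation \eqref{eq:mean} gives
\begin{equation}\label{eq:dec}
\hat\mu=\hat\mu_c+\beta+\zeta,\qquad
\hat\mu_c=\frac1n\sum_{i:\,X_i\notin\{a_j\}}\delta_{X_i},\qquad
\beta=\sum_jG(q_j)(1-q_j)^{n-m}\delta_{a_j},
\end{equation}
where $\zeta=n^{-1}\sum_jw(N(a_j))\delta_{a_j}-\beta$ has mean zero.

\subsection{Auxiliary lemmas}

The first three lemmas serve the upper bounds, and the last two serve the lower bounds.

\begin{lemma}\label{lem:w}
If $1\le t\le2\log n$ and $n$ is large, then $w(\ell)^2\le Ce^{t/(1-\eta)}(1-\eta)^\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
By the definition of the weights,
\[
W(z):=\sum_\ell\binom n\ell w(\ell)z^\ell=n(1+z)^mG\Big(\frac z{1+z}\Big).
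\]
This polynomial has degree at most $m$, so we need only consider $1\le\ell\le m$. By \eqref{eq:G}, $|nG|\le1$ on $[0,1]$. Bernstein's ellipse inequality therefore gives $|nG(q)|\le e^{My}$ for complex $q$ with $|q|+|1-q|=\cosh y$, $y\ge0$. For $q=z/(1+z)$ we have $\cosh y=(1+|z|)/|1+z|$. Also, for $0\le x\le1$,
\[
\sup_{y\ge0}\{xy-\log\cosh y\}=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}\le\frac{x^2}2+x^4 .
\]
Taking $x=M/m$, we obtain
\[
\frac{|W(z)|}{(1+|z|)^m}\le\sup_{y\ge0}\frac{e^{My}}{\cosh^my}\le\exp\Big(\frac{M^2}{2m}+\frac{M^4}{m^3}\Big)\le Ce^{t/(2(1-\eta))}.
\]
Stirling's formula gives $\inf_{R>0}(1+R)^mR^{-\ell}=m^m\ell^{-\ell}(m-\ell)^{-(m-\ell)}\le C\sqrt\ell\binom m\ell$. Hence Cauchy's estimate on the circles $|z|=R$ yields
\[
|w(\ell)|\le Ce^{t/(2(1-\eta))}\sqrt\ell\,\binom m\ell\Big/\binom n\ell\le Ce^{t/(2(1-\eta))}\sqrt\ell\,(1-\eta)^\ell .
\]
Square this, and use that $\ell(1-\eta)^\ell$ is bounded.
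\end{proof}

\begin{lemma}\label{lem:var}
In the setting of Lemma~\ref{lem:w}, let $V=e^{t/(1-\eta)}\sum_jq_je^{-\eta nq_j}$. For every bounded map $\Phi$ from $\X$ to a separable Hilbert space,
\begin{equation}\label{eq:var}
\E\Big\|\int\Phi\,d\zeta\Big\|^2\le\frac{CV}n\sup_x\|\Phi(x)\|^2 .
\end{equation}
For an admissible kernel and $f\in\Sigma(s,L)$, we can write
\begin{equation}\label{eq:err}
\hat u-\alpha f=K_h\beta+Z,\qquad \hat\mu(\X)-\alpha=\beta(\X)+Z',
\end{equation}
where $\|K_h\beta\|_1\le\kappa|\beta|(\X)$ and
\begin{equation}\label{eq:Z}
\E\|Z\|_2^2\le C\Big(h^{2s}+\frac{1+V}{nh^d}\Big),\qquad \E(Z')^2\le\frac{C(1+V)}n .
\end{equation}
\end{lemma}

\begin{proof}
Delete $X_i$ from the sample, keeping $w$ and the factor $1/n$ unchanged. Then $\int\Phi\,d\zeta$ changes only if $X_i=a_j$ for some $j$. In that case the change is $n^{-1}\{w(N_j+1)-w(N_j)\}\Phi(a_j)$, where $N_j\sim\mathrm{Binomial}(n-1,q_j)$ is independent of $X_i$. The Efron--Stein inequality, applied in each coordinate, gives
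\[
\E\Big\|\int\Phi\,d\zeta\Big\|^2\le\frac1n\sum_jq_j\|\Phi(a_j)\|^2\,\E\{w(N_j+1)-w(N_j)\}^2 .
\]
Now \eqref{eq:var} follows from Lemma~\ref{lem:w} and $\E(1-\eta)^{N_j}=(1-\eta q_j)^{n-1}\le e^{1-\eta nq_j}$.

By \eqref{eq:dec}, $Z=\alpha(K_hf-f)+K_h(\hat\mu_c-\alpha F)+K_h\zeta$. The first term has squared norm at most $Ch^{2s}$. The second is an average of $n$ independent centered terms, each with second moment at most $Ch^{-d}$. For the third, use \eqref{eq:var} with $\Phi(y)=K_h(\cdot,y)$. The bound for $Z'$ follows in the same way with $\Phi\equiv1$.
\end{proof}

Exact constants require $\kappa$ to be close to one, even for large $s$. A variant of Tukey's twicing achieves this.

\begin{lemma}\label{lem:kernel}
For every $\eta>0$ there are admissible kernels with $\kappa=1+\eta$.
\end{lemma}

\begin{proof}
On the unit cube, let $\mathsf P$ be the orthogonal projection onto polynomials of degree at most $r$. Let $\mathsf A$ average over each of $J^d$ equal subcubes. The operator $\mathsf Q=\mathsf A+(I-\mathsf A)\mathsf P$ has a bounded kernel and reproduces polynomials of degree at most $r$. We have $\|\mathsf A(\cdot,y)\|_1=1$, and $\mathsf P(\cdot,y)$ is Lipschitz uniformly in $y$. Hence $\|\mathsf Q(\cdot,y)\|_1\le1+\mathcal O(1/J)$, which is at most $1+\eta$ for a fixed large $J$. Partition $\X$ into cubes of side $h$, and let $K_h$ act on each as a rescaled copy of $\mathsf Q$. The first two conditions of Definition~\ref{def} follow by scaling, and the third by Taylor's theorem on each cube.
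\end{proof}

Write $p_\ell(\lambda)=e^{-\lambda}\lambda^\ell/\ell!$. The next lemma constructs a signed mixture of atoms whose multiplicities imitate those of a continuous distribution. It is a damped relative of M.~Riesz's interpolation formula for a derivative.

\begin{lemma}\label{lem:quad}
Fix $\eta\in(0,1/2]$ and $\theta\in\{0,\pi/2\}$. For large $t$, there is a signed measure $\nu=\nu_+-\nu_-$ on $\mathbb R_+=(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\theta=\pi/2$, then $|\nu|(\mathbb R_+)\le4t/\pi$. If $\theta=0$, then $\nu_\pm(\mathbb R_+)\le t$.
\item[(b)] $\int\lambda\,d|\nu|\le C$ and $\int\lambda^2\,d|\nu|\le C/t$.
\item[(c)] The numbers $\Delta_\ell=\int p_\ell\,d\nu-\mathbf 1\{\ell=1\}$ satisfy $\sum_{\ell\ge1}\ell^3|\Delta_\ell|\le Ce^{-(1-\eta)^2t/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\sinc v=(\sin v)/v$, define the entire functions
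\[
S(\lambda)=\sinc\sqrt{4t\lambda+\theta^2},\qquad \chi(\lambda)=\sinc^6\big(\eta\sqrt{4t\lambda}/6\big).
\]
The zeros of $S$ are the simple zeros $\lambda_j=(\pi^2j^2-\theta^2)/(4t)$, $j\ge1$, and $S'(\lambda_j)=(-1)^j2t/(\pi^2j^2)$. Set
\[
c_j=\frac{S(0)}{\lambda_j^2|S'(\lambda_j)|}=\frac{8\pi^2j^2t\,\sinc\theta}{(\pi^2j^2-\theta^2)^2},\qquad
\nu=\sum_{j\ge1}(-1)^{j+1}c_j\chi(\lambda_j)\delta_{\lambda_j}.
\]
Note that $0\le\chi(\lambda_j)\le\min\{1,Cj^{-6}\}$. For $\theta=\pi/2$, partial fractions give $\sum_jj^2/(j^2-1/4)^2=\pi^2/4$, so $\sum_jc_j=4t/\pi$. For $\theta=0$, we have $c_j=8t/(\pi^2j^2)$, and the sums over odd and even $j$ are $t$ and $t/3$. This proves (a). Part (b) follows from $c_j\le Ct/j^2$ and $\lambda_j\le Cj^2/t$.

For (c), fix $\ell\ge1$ and consider
\[
H_\ell(\lambda)=\frac{S(0)\,p_\ell(\lambda)\chi(\lambda)}{\lambda^2S(\lambda)} .
\]
Its residue at $0$ is $p_\ell'(0)=\mathbf 1\{\ell=1\}$, and its residue at $\lambda_j$ is $-\nu(\{\lambda_j\})p_\ell(\lambda_j)$. Put $y=(1-\eta)t$. Let $\Gamma$ be the image of the line $\operatorname{Im}v=y$ under $\lambda=(v^2-\theta^2)/(4t)$; it is a parabola surrounding $[0,\infty)$. We can choose a square root $\xi$ of $4t\lambda$ with $|\xi-v|\le\theta$, because $|\xi-v||\xi+v|=\theta^2$. For $|\operatorname{Im}v|\le y$ and $|v|\ge y$, this gives
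\[
|\lambda|-\operatorname{Re}\lambda=\frac{(\operatorname{Im}\xi)^2}{2t}\le\frac{y^2}{2t}+C,\qquad |\chi(\lambda)|\le Ce^{\eta y}|v|^{-6}.
\]
Close $\Gamma$ with the images of the segments $\operatorname{Re}v=\pi(J+\frac12)$, $|\operatorname{Im}v|\le y$. On these, $|\sin v|\ge1$ and $|p_\ell(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}$ is bounded, so their contribution vanishes as the integer $J$ tends to infinity. The residue theorem therefore gives $2\pi|\Delta_\ell|\le\int_\Gamma|H_\ell(\lambda)||d\lambda|$.

On $\Gamma$, for large $t$, we have $1\le|\lambda|\le|v|^2$, $|S(\lambda)|^{-1}\le C|v|e^{-y}$ and $|d\lambda|\le|v||dv|$. The third moment of the Poisson law with mean $|\lambda|$ gives $\sum_\ell\ell^3|p_\ell(\lambda)|\le5|\lambda|^3e^{|\lambda|-\operatorname{Re}\lambda}$. Combining these bounds,
\[
\sum_{\ell\ge1}\ell^3|\Delta_\ell|\le C\exp\Big(\frac{y^2}{2t}-(1-\eta)y\Big)\int_{\operatorname{Im}v=y}\frac{|dv|}{|v|^2}\le Ce^{-(1-\eta)^2t/2}.\qedhere
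\]
\end{proof}

We now use $\nu$ to hide a perturbation $b$ of the continuous component behind $k$ atoms.

\begin{lemma}\label{lem:prior}
Fix $\alpha\in(0,1)$, $\eta\in(0,1/2]$ and a density $f_0$. There is $\tau_0>0$ for which the following holds when $t,k\to\infty$ with $n$. Consider functions $b$ with $|b|\le\alpha f_0$ and $\tau:=\|b\|_1\le\tau_0$, all of which satisfy the same one of the conditions
\[
\text{(i)}\quad\int b=0\ \text{ and }\ \tau\le(1-\eta)\frac{\pi k}{4nt};\qquad\qquad
\text{(ii)}\quad\tau\le(1-\eta)\frac k{2nt}.
\]
For large $n$, there are priors $\Pi_b$ on the laws with at most $k$ atoms whose absolutely continuous part has density $\alpha f_0+b$, with this property. If $b'=-b$ on a set $A$ and $b'=b$ elsewhere, then the mixtures $\mathbb M_b=\int P^{\otimes n}\,\Pi_b(dP)$ satisfy
\[
\TV(\mathbb M_b,\mathbb M_{b'})\le o(1)+C\Big(nt\,e^{-(1-\eta)^2t}\int_A|b|\Big)^{1/2},
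\]
uniformly in $b$ and $A$.
\end{lemma}

\begin{proof}
The Hellinger affinity of two Poisson processes with finite intensities $\mu_1,\mu_2$ is $\exp\{-\frac12\int(\sqrt{\mu_1}-\sqrt{\mu_2})^2\}$. Hence their total variation distance obeys
\begin{equation}\label{eq:pois}
\TV^2\le\int(\sqrt{\mu_1}-\sqrt{\mu_2})^2\le\int\frac{(\mu_1-\mu_2)^2}{\mu_1+\mu_2}.
\end{equation}
This includes the case of two Poisson random variables.

\emph{Step 1: the priors.} Take $\nu$ from Lemma~\ref{lem:quad}, with $\theta=\pi/2$ in case (i) and $\theta=0$ in case (ii). Let
\[
\bar\nu=|\nu|+t^{-1}\sum_{\ell\ge1}\ell^{-4}\delta_\ell,\qquad \bar p_\ell=\int p_\ell\,d\bar\nu .
\]
The added measure has mass at most $2/t$, and $\bar\nu$ still satisfies the moment bounds (b). Since $p_\ell(\ell)\ge1/(e\sqrt\ell)$, we have $\bar p_\ell\ge\ell^{-9/2}/(et)$. So (c) gives
\begin{equation}\label{eq:chi}
\sum_{\ell\ge1}\Delta_\ell^2/\bar p_\ell\le Cte^{-(1-\eta)^2t}.
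\end{equation}
Put $n'=n+n^{2/3}$. Let $\Xi$ be a Poisson process of points $(a,\lambda)\in\X\times\mathbb R_+$ with the nonnegative intensity
\[
n'\{|b(x)|\,\bar\nu(d\lambda)-b(x)\,\nu(d\lambda)\}\,dx .
\]
Define
\[
P=(\alpha f_0+b)\,dx+\sum_{(a,\lambda)\in\Xi}\frac\lambda{n'}\delta_a+Q\delta_0,
\]
where $Q$ makes the total mass equal to one. By (a), in either case the expected number of points of $\Xi$ is at most $(1-\eta+o(1))k$. Since $\int\lambda\,d\nu=1+\sum_\ell\ell\Delta_\ell$,
\begin{equation}\label{eq:Q}
\bar Q_b:=\E Q=1-\alpha-\tau\int\lambda\,d\bar\nu+\Big(\int b\Big)\sum_\ell\ell\Delta_\ell,\qquad
\Var Q\le\frac{2\tau}{n'}\int\lambda^2d\bar\nu\le\frac C{nt}.
\end{equation}
Choose $\tau_0\le1$ so small that $\bar Q_b\ge(1-\alpha)/2$. By Chebyshev's inequality, the event $E$ that $Q\ge0$ and $\Xi$ has at most $k-1$ points has probability $1-o(1)$. Let $\Pi_b$ be the law of $P$ given $E$.

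\emph{Step 2: a Poisson experiment.} Without conditioning on $E$, give each $(a,\lambda)\in\Xi$ an independent multiplicity $\ell\sim\mathrm{Poisson}(\lambda)$, and record $(a,\ell)$ if $\ell\ge1$. Add an independent Poisson process of intensity $n'(\alpha f_0+b)$, whose points have multiplicity one. By the marking theorem, the result $Y$ is a Poisson process on $\X\times\{1,2,\dots\}$ with intensity
\begin{equation}\label{eq:int}
n'\{\alpha f_0(x)\mathbf 1\{\ell=1\}+|b(x)|\bar p_\ell-b(x)\Delta_\ell\}.
\end{equation}
The term $b(x)\mathbf 1\{\ell=1\}$ has cancelled. Let $\mathbb Q_b$ be the law of $(Y,\bar N)$, where $\bar N\sim\mathrm{Poisson}(n'\bar Q_b)$ is independent of everything else. By \eqref{eq:pois}--\eqref{eq:int} and (c),
\begin{align*}
\TV(\mathbb Q_b,\mathbb Q_{b'})^2&\le2n'\Big(\int_A|b|\Big)\sum_\ell\frac{\Delta_\ell^2}{\bar p_\ell}+\frac{4n'}{1-\alpha}\Big(\int_A|b|\Big)^2\Big(\sum_\ell\ell\Delta_\ell\Big)^2\\
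&\le Cnt\,e^{-(1-\eta)^2t}\int_A|b| .
\end{align*}

\emph{Step 3: back to $n$ observations.} Given $(\Xi,Y)$, draw $N_0\sim\mathrm{Poisson}(n'Q_+)$. Apply \eqref{eq:pois} conditionally, and then \eqref{eq:Q}. This shows that the laws of $(Y,N_0)$ and $(Y,\bar N)$ are at distance at most $(n'\Var Q/\bar Q_b)^{1/2}\le Ct^{-1/2}=o(1)$.

Given $\Xi$ in the event $E$, the points of $Y$ with their multiplicities, together with $N_0$ copies of the origin, form an unordered sample of $\mathrm{Poisson}(n')$ size from $P$. Order this sample at random and keep its first $n$ entries. With probability $o(1)$ there are fewer than $n$, and we then return a fixed value. This operation is a Markov kernel that does not depend on $b$, and it maps $\mathbb Q_b$ to a law within $o(1)$ of $\mathbb M_b$. The lemma follows because Markov kernels do not increase total variation distance.
\end{proof}

\subsection{Proofs of the theorems}

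\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Under \eqref{eq:tune} and for large $n$, we have $M^2\ge cn\log n$, $e^{t/(1-\eta)}=\rho_n^{-1/2}$ and $(1-q)^{n-m}\le e^{-3nq/4}$. Also,
\[
qe^{-nq/12}\le\min\{q,12/n\}\le12(\log n)\min\{q,1/(n\log n)\}.
\]
Together with \eqref{eq:G}, these give
\begin{equation}\label{eq:default}
|\beta|(\X)\le CD_n,\qquad V\le C\rho_n^{-1/2}(\log n)D_n\le C\rho_n^{-2/3}D_n .
\end{equation}
By \eqref{eq:Z},
\begin{equation}\label{eq:Zdef}
\E\|Z\|_2^2+\E(Z')^2\le C\rho_n^2(1+V)\le C(\rho_n+D_n)^2 .
\end{equation}
As $\|Z\|_1\le\|Z\|_2$, it follows from \eqref{eq:err} that $\E\|\hat u-\alpha f\|_1\le C(\rho_n+D_n)$. Finally,
\[
\alpha\|\hat f-f\|_1\le\Big|\alpha-\int\hat u_+\Big|+\|\hat u_+-\alpha f\|_1\le2\|\hat u-\alpha f\|_1 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $D_n\le\min\{1,k/(n\log n)\}$. As $R_n^0\le R_n$, it remains to bound $R_n^0$ from below.

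Fix a smooth $\varphi$ with compact support in $(0,1)^d$, $\int\varphi=0$ and $\|\varphi\|_1=1$. For a small constant $c_1$ and $0<\tau\le c_1$, let $J=\lfloor(c_1/\tau)^{1/s}\rfloor$. Divide $\X$ into $J^d$ equal cubes $A_i$ with lower corners $x_i$. For $\sigma\in\{-1,1\}^{J^d}$, set
\[
b_\sigma(x)=\tau\sum_i\sigma_i\varphi(J(x-x_i)),\qquad f_\sigma=1+b_\sigma/\alpha_0 .
\]
We have $\|b_\sigma\|_{C^s}\le C\tau J^s\le Cc_1$. For $c_1$ small, it follows that $f_\sigma\in\Sigma(s,L)$ and $|b_\sigma|\le\alpha_0/2$. Moreover, $\|b_\sigma\|_1=\tau$ and $\int_{A_i}|b_\sigma|=\tau J^{-d}\le C\tau^{1+d/s}$.

We use Assouad's argument. Suppose that for each $\sigma$ we have a mixture of $n$-sample laws from $\mathcal P(k)$ with $\alpha=\alpha_0$ and $f=f_\sigma$. Suppose also that these mixtures are within total variation distance $v$ whenever $\sigma$ and $\sigma'$ differ in a single coordinate $i$. For such a pair, the two expected losses on $A_i$ add up to at least $(1-v)\int_{A_i}|f_\sigma-f_{\sigma'}|=2(1-v)\tau J^{-d}/\alpha_0$. Averaging over $\sigma$ and summing over $i$ gives
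\begin{equation}\label{eq:assouad}
R_n^0(k)\ge(1-v)\,\tau/\alpha_0 .
\end{equation}

First take a single atom at the origin and $\tau=c\rho_n$. The squared Hellinger distance between neighbouring laws of one observation is at most $C\tau^2J^{-d}\le Cc^{2+d/s}/n$. So $v\le1/2$ for small $c$, and we recover the classical bound $R_n^0(k)\ge c\rho_n/2$. This settles the case $k<n\rho_n$.

Next let $n\rho_n\le k\le c_0n\log n$, where $c_0$ is a small constant. In this range,
\begin{equation}\label{eq:Lambda}
\frac s{2s+d}\log n\le\Lambda_n\le(1+o(1))\log n .
\end{equation}
Fix $\eta\in(0,1/2]$, and put $t=\Lambda_n/(1-\eta)^3$ and $\tau=(1-\eta)\pi k/(4nt)$. For small $c_0$, we have $\tau\le\tau_0\wedge c_1$. Apply Lemma~\ref{lem:prior}(i) with $\alpha=\alpha_0$ and $f_0\equiv1$. Since
\[
nt\int_{A_i}|b_\sigma|\le Ck(k/n)^{d/s}=Ce^{\Lambda_n},\qquad e^{-(1-\eta)^2t}=e^{-\Lambda_n/(1-\eta)},
\]
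we may take $v=o(1)$. Thus, uniformly in this range of $k$,
\begin{equation}\label{eq:lower}
R_n^0(k)\ge(1-o(1))(1-\eta)^4\frac{\pi k}{4\alpha_0n\Lambda_n}.
\end{equation}
With $\eta=1/2$, this is at least $ck/(n\log n)$. For $k>c_0n\log n$, use that $R_n^0(k)$ is nondecreasing in $k$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:const}}

\begin{proof}
For each fixed $\eta\in(0,1/2]$, the hypotheses eventually place $k$ in the range where \eqref{eq:Lambda} and \eqref{eq:lower} hold.

\emph{Upper bounds.} Use the kernel of Lemma~\ref{lem:kernel}, with
\[
t=(1-\eta)^2\Lambda_n,\qquad 1/h=\big\lceil\max\{\rho_n,\varepsilon_n/\log n\}^{-1/s}\big\rceil .
\]
Then $h^{2s}=o(\varepsilon_n^2)$ and $1/(nh^d)\le C\rho_n^2=o(\varepsilon_n^2)$. Since $qe^{-\eta nq}\le1/(\eta n)$, we have $V\le Ce^{(1-\eta)\Lambda_n}k/n$. Also $h^{-d}\le C(n\log^2n/k)^{d/s}$. By \eqref{eq:Lambda},
\[
\frac V{nh^d}\le C\Big(\frac kn\Big)^2e^{-\eta\Lambda_n}(\log n)^{2d/s}=o(\varepsilon_n^2).
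\]
Hence \eqref{eq:Z} gives $\E\|Z\|_1+\E|Z'|=o(\varepsilon_n)$ uniformly over $\mathcal P(k)$, for either choice of $G$.

If $\alpha=\alpha_0$ is known, take $G=G_1$ and the estimator $\hat u/\alpha_0$. By \eqref{eq:G} and \eqref{eq:err}, its risk is at most
\[
\frac{(1+\eta)k\tan\frac\pi{4M}}{\alpha_0M}+o(\varepsilon_n)=\frac{1+\eta+o(1)}{(1-\eta)^2}\cdot\frac{\pi k}{4\alpha_0n\Lambda_n}.
\]

If $\alpha$ is unknown, take $G=G_0$. Then $\beta$ is a nonnegative measure with $\beta(\X)\le k/M^2$. Let $\tilde\alpha=\alpha_0\vee\{\hat\mu(\X)-k/M^2\}$. As $\alpha\ge\alpha_0$, we have $|\tilde\alpha-\alpha|\le k/M^2-\beta(\X)+|Z'|$. Therefore
\begin{align*}
\alpha_0\,\E\|\hat u/\tilde\alpha-f\|_1&\le\E\|\hat u-\alpha f\|_1+\E|\tilde\alpha-\alpha|\\
&\le(1+\eta)\beta(\X)+\frac k{M^2}-\beta(\X)+o(\varepsilon_n)
\le\frac{1+\eta+o(1)}{(1-\eta)^2}\cdot\frac k{n\Lambda_n}.
\end{align*}
Letting $\eta\downarrow0$ proves both upper bounds.

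\emph{Lower bounds.} Letting $\eta\downarrow0$ in \eqref{eq:lower} completes the proof of \eqref{eq:known}, and gives the first term of the maximum in \eqref{eq:unknown}.

For the second term, fix $\alpha\in(\alpha_0,1)$ and a smooth density $\varphi$ whose support has volume at most $\eta$. Then $\|\varphi-1\|_1\ge2(1-\eta)$. Apply Lemma~\ref{lem:prior}(ii) with
\[
f_0\equiv1,\qquad b=\pm\tau\varphi,\qquad t=\frac{\log k}{(1-\eta)^3},\qquad \tau=(1-\eta)\frac k{2nt}.
\]
The two mixtures are at distance $o(1)$, because $nt\tau e^{-(1-\eta)^2t}\le k^{1-1/(1-\eta)}$. The continuous components have weights $\alpha\pm\tau$ and densities $f_\pm=(\alpha\pm\tau\varphi)/(\alpha\pm\tau)$. Since $\tau\to0$, both priors are eventually supported on $\mathcal P(k)$. Le Cam's two-point bound gives
\[
R_n(k)\ge\frac{1-o(1)}2\|f_+-f_-\|_1=(1-o(1))\frac{\alpha\tau\|\varphi-1\|_1}{\alpha^2-\tau^2}\ge(1-o(1))\frac{(1-\eta)^5k}{\alpha n\log k}.
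\]
Let $\eta\downarrow0$ and $\alpha\downarrow\alpha_0$. The last assertion follows because $\Lambda_n\sim\log k\sim\log n$ in that case.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:fun}}

\begin{proof}
Write $D=D_{n/2}(P)\le1$ and $\gamma_n=\rho_n^2+D$. We first bound the error of $\tilde f_1$. By \eqref{eq:err} for the first half of the sample,
\[
\hat u_1/\hat\alpha_1-f=E_1+E_2,\qquad E_1=K_h\beta/\hat\alpha_1,\qquad E_2=\{Z+(\alpha-\hat\alpha_1)f\}/\hat\alpha_1 .
\]
Since $|\hat\alpha_1-\alpha|\le|\hat\mu_1(\X)-\alpha|$, the bounds \eqref{eq:default} and \eqref{eq:Zdef} give $\|E_1\|_1\le CD$ and $\E\|E_2\|_2^2\le C\gamma_n$. As $f\in\mathcal D$, the projection inequality yields
\[
\|\tilde f_1-f\|_2^2\le\langle E_1+E_2,\tilde f_1-f\rangle\le B\|E_1\|_1+\tfrac12\|E_2\|_2^2+\tfrac12\|\tilde f_1-f\|_2^2 .
\]
Thus $\E\|\tilde f_1-f\|_2^2\le C\gamma_n$.

Let $\psi=\psi(\cdot;f)$, $\tilde\psi=\psi(\cdot;\tilde f_1)$ and $\bar\psi=\int\tilde\psi f$. Then $\int\psi f=0$, and $|\bar\psi|=|\int\tilde\psi(f-\tilde f_1)|\le C\|\tilde f_1-f\|_2$. Using \eqref{eq:dec} for the second half of the sample,
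\begin{align*}
\hat T_1-T(f)={}&\frac1{\hat\alpha_2}\int\psi\,d\hat\mu_c+\{T(\tilde f_1)+\bar\psi-T(f)\}\\
&+\frac1{\hat\alpha_2}\Big\{\int(\tilde\psi-\psi)\,d(\hat\mu_c-\alpha F)+\int\tilde\psi\,d(\beta+\zeta)+(\alpha-\hat\alpha_2)\bar\psi\Big\}.
\end{align*}
By Assumption~\ref{ass}, the first braced expression has mean absolute value at most $C\gamma_n$. For the second, condition on the first half. By \eqref{eq:default} and $\rho_n\ge n^{-1/2}$, we have $\sqrt{V/n}\le C\sqrt D\,n^{-1/3}\le C(D+n^{-2/3})$. Assumption~\ref{ass} and Lemma~\ref{lem:var} now bound the mean absolute values of its three terms by constant multiples of
\[
\sqrt{\gamma_n/n},\qquad D+n^{-2/3},\qquad \sqrt{\gamma_n}\,(D+n^{-1/2}),
\]
respectively. Hence
\[
\hat T_1-T(f)=\frac1{\hat\alpha_2}\int\psi\,d\hat\mu_c+\mathrm{Rem},\qquad
\E|\mathrm{Rem}|\le C\big(\gamma_n+\sqrt{\gamma_n/n}+n^{-2/3}\big).
\]
The same holds with the halves exchanged. The integral is an average of $n/2$ bounded, centered, independent variables, so the risk bound follows.

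Under the further assumptions, $\gamma_n=o(n^{-1/2})$ and $\hat\alpha_i\to\alpha$ in probability. Therefore
\[
\sqrt n\,(\hat T-T(f_n))=\frac1{\alpha\sqrt n}\sum_{i=1}^n\psi(X_i;f_n)\mathbf 1\{X_i\text{ is not an atom of }P_n\}+o_P(1).
\]
The summands are independent, centered and uniformly bounded, and their variance tends to $\alpha\Var_f\psi(X;f)$. The Lindeberg--Feller theorem gives \eqref{eq:clt}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:funlow}}

\begin{proof}
On $\mathcal P(k)$ we have $D_{n/2}\le C\min\{1,k/(n\log n)\}$. So the upper bound, and the sufficiency of $k_n=o(\sqrt n\log n)$, follow from Theorem~\ref{thm:fun}.

Since $\psi(\cdot;f_0)$ is not almost everywhere constant, there is a smooth $\varphi$ with $\int\varphi=0$, $\|\varphi\|_1=1$ and $I:=\int\psi(x;f_0)\varphi(x)\,dx\ne0$. For small $\tau$, the densities $f_\pm=f_0\pm\tau\varphi/\alpha_0$ belong to $\Sigma(s,L)\cap\mathcal D$, and
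\begin{equation}\label{eq:sep}
T(f_\pm)=T(f_0)\pm\tau I/\alpha_0+\mathcal O(\tau^2).
\end{equation}
Take $\alpha=\alpha_0$. With a single fixed atom and $\tau=cn^{-1/2}$, the two laws of one observation have squared Hellinger distance at most $Cc^2/n$. For small $c$, Le Cam's bound and \eqref{eq:sep} give a lower bound of order $n^{-1/2}$. This suffices when $k<\sqrt n$.

For $k\ge\sqrt n$, apply Lemma~\ref{lem:prior}(i) with $b=\pm\tau\varphi$, $\eta=1/2$ and $t=8\log n$. It allows every $\tau\le c\min\{1,k/(n\log n)\}$, for a small $c$. Since $nte^{-t/4}\to0$, the two mixtures $\mathbb M_\pm$ are at distance $o(1)$. Taking the largest such $\tau$ in \eqref{eq:sep} completes the lower bound on the risk.

Finally, suppose that $k_n\ge c\sqrt n\log n$ along a subsequence. There we may take $\tau=c'n^{-1/2}$ for some $c'>0$, and $f_\pm\to f_0$. If an estimator $\tilde T$ satisfied \eqref{eq:clt} along every sequence in the statement, its distribution functions would converge uniformly over the laws charged by the two priors. By \eqref{eq:sep}, the laws of $\sqrt n(\tilde T-T(f_0))$ under $\mathbb M_+$ and $\mathbb M_-$ would then converge to normal laws with the distinct means $\pm c'I/\alpha_0$. This contradicts $\TV(\mathbb M_+,\mathbb M_-)\to0$.
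\end{proof}

\end{document}
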